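# The G-closure of conductive-radiative heat transfer and the relaxation of design problems with nonlocal radiation interface conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary heat transfer in a three-dimensional body made of an opaque solid and a transparent gas, with constant isotropic conductivities and nonlocal diffuse-gray radiation. The cavity is a piecewise smooth subset of a convex design region, with no bound on its topology or fineness. For black walls, we determine all limits of the state equation. They consist of a two-phase composite and a symmetric exchange measure, subject to one linear inequality: the straight-line traffic of the measure is bounded by the Liouville measure and vanishes where the solid has positive density. Each of these limits can be reached with any prescribed constant emissivity. If the emissivity may vary freely in $(0,1]$, the limits form the closure of the resistor networks that obey the same inequality. As applications, we relax a control problem for the temperature gradient with thin radiation shields, and we compute the largest radiation energy of a given temperature field.

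**Mathematics Subject Classification.** 49J45, 35B27, 49K20, 80M50.

**Keywords and phrases.** Optimal design, nonlocal interface conditions, G-closure, homogenization, Kakeya sets.

## 1. Introduction

Silicon carbide crystals are grown by sublimation in a cavity inside a graphite crucible. Their quality depends on the temperature gradient in this cavity, where much of the heat is carried by radiation. The gradient can be influenced through the heat source. It can also be influenced through the geometry, by reshaping the walls or inserting radiation shields. This paper asks what can be achieved by geometry.

Let $\Omega$ be the apparatus and $D\subset\Omega$ the design region. The gas fills $\Omega_{\rm g}\subset D$, the solid fills $\Omega_{\rm s}=\Omega\setminus\overline\Omega_{\rm g}$, and we put $\Gamma_{\rm r}=\partial\Omega_{\rm g}$ and $\Gamma_0=\partial\Omega$. Our model problem is

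$$
({\rm P}_\eta)\quad
\begin{cases}
\text{minimize}& J(y,u)=\dfrac12\displaystyle\int_D|\nabla y-z_d|^2\,dx+\dfrac\nu2\int_{\Omega\setminus D}u^2\,dx\\
\text{subject to}&-\operatorname{div}(\kappa_{\rm s}\nabla y)=u\ \text{ in }\Omega_{\rm s},\qquad -\operatorname{div}(\kappa_{\rm g}\nabla y)=0\ \text{ in }\Omega_{\rm g},\\
&\kappa_{\rm g}(\partial_ny)_{\rm g}-\kappa_{\rm s}(\partial_ny)_{\rm s}=G\,\sigma|y|^3y\ \text{ on }\Gamma_{\rm r},\\
&\kappa_{\rm s}\partial_ny+\varepsilon_0\sigma|y|^3y=\varepsilon_0\sigma y_0^4\ \text{ on }\Gamma_0,\\
\text{and}&u\in U_{ad},\qquad |D\setminus\Omega_{\rm g}|\le\eta .
\end{cases}
$$

Here $n$ points out of the solid, and $G=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon$ is built from the emissivity $\varepsilon$ and the view factor operator $K$ of $\Gamma_{\rm r}$. The unknowns are $u$, $\Omega_{\rm g}$ and $\varepsilon$. Minimizing sequences may develop arbitrarily fine structure, so one needs the set of all limits of the state equation, that is, its G-closure.

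For a fixed cavity, the state equation was analyzed by Laitinen and Tiihonen [12]. First-order conditions for the control problem are due to Meyer, Philip and Tröltzsch [14]. Second-order conditions are due to Meyer [13], whose setting is our starting point. Druet et al. [7] added induction heating and state constraints.

Less is known when the cavity varies. Allaire and El Ganaoui [2] and Allaire and Habibi [3] homogenized periodic cavities under a critical scaling. Kita, Matsushima and Oka [11] treated two-phase design with a local radiation condition on the outer boundary. Topology optimization with mutual radiation has been carried out numerically, most recently by Noguchi et al. [15], who model intermediate densities as participating media.

Complete closure theorems exist for other models. Two-phase conduction was settled by Murat and Tartar and by Lurie and Cherkaev, see [1]. Diffusion with unbounded contrast was settled by Camar-Eddine and Seppecher [5], and rough mirrors by Plakhov [17] and by Angel, Burdzy and Sheffield [4]. We know of no such theorem for conductive-radiative heat transfer.

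Our results, under the assumptions of Section 2, are the following.

- For black walls, the limit radiation terms are exactly the jump forms that satisfy the étendue inequality (E) of Section 4. No other trace of visibility or of Lambert's law survives (Theorem 4.1).
- For freely variable emissivity, the limits form the closure of the resistor networks satisfying (E) (Theorem 4.3).
- For all emissivities, a limit is opaque wherever the solid has positive density (Lemma 3.4). Semi-transparent media occur only at density zero.

The main difficulty is to realize an abstract network by actual walls. A node must intercept a prescribed set of lines and let all others pass. This alone resembles Falconer's digital sundial [8]. But the node must also return the intercepted radiation, uniformly mixed, into the same set of lines. We build such a device from a Kakeya-type construction and the covering theorem of Davies [6].

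Section 2 fixes the setting, and Section 3 contains estimates for the state equation that are independent of the cavity. The main results are stated in Section 4. Section 5 provides the geometric tools, and Section 6 completes the proofs.

## 2. The mathematical setting

**Assumption 1.** The set $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain, and $D\neq\emptyset$ is open and convex with $\overline D\subset\Omega$. The numbers $\kappa_{\rm s},\kappa_{\rm g},\sigma$ are positive. The functions $\varepsilon_0,y_0\in L^\infty(\Gamma_0)$ satisfy $\operatorname{ess\,inf}\varepsilon_0>0$ and $y_0\ge\vartheta>0$.

**Assumption 2.** We have $z_d\in L^2(D)^3$, $\nu>0$ and $U_{ad}=\{u\in L^2(\Omega\setminus D):u_a\le u\le u_b\}$, where $0\le u_a\le u_b$ belong to $L^2(\Omega\setminus D)$. Controls are extended to $D$ by zero.

**Definition 2.1.** A *design* consists of an open set $\Omega_{\rm g}\subset D$ and a measurable $\varepsilon:\Gamma_{\rm r}\to(0,1]$ with positive essential infimum. The set $\Omega_{\rm g}$ either has a Lipschitz, piecewise $C^1$ boundary, or is *polyhedral*, i.e. the interior of a finite union of convex polytopes. The design is *black* if $\varepsilon\equiv1$. We write $\chi$ for the indicator of the solid and $\kappa=\chi\kappa_{\rm s}+(1-\chi)\kappa_{\rm g}$.

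**Notation.** For a pair $(x,z)$ we put $[f]=f(z)-f(x)$. The *traffic* of a measure $\gamma$ on pairs $x\ne z$ is the measure $\mathcal T\gamma$ on $\mathbb R^3\times S^2$ given by

$$
\int g\,d\mathcal T\gamma=\int\!\!\int_0^{|z-x|}g(x+t\omega,\omega)\,dt\,d\gamma(x,z),\qquad\omega=\frac{z-x}{|z-x|}.
$$

A *free segment* of a design is a maximal open segment in $\Omega_{\rm g}$. The view factor measure $\lambda$ is the image of $\pi^{-1}(\omega\cdot n)_+\,d\omega\,dS(x)$ under the map that sends $(x,\omega)$ to the endpoints $(x,z)$ of the free segment issuing from $x$ in direction $\omega$. It is symmetric with marginal $dS$, and Santaló's formula [18] reads

$$
\mathcal T\lambda=\pi^{-1}1_{\Omega_{\rm g}}\,dx\,d\omega,\qquad\text{hence}\qquad\int|x-z|\,d\lambda\le4|D|.\tag{2.1}
$$

We call $x_3$ the *height*. A non-horizontal line $\{(p+ts,t):t\in\mathbb R\}$ is denoted by $\ell=(p,s)\in\mathbb R^2\times\mathbb R^2$, and $s$ is its *slope*. Sets of lines are measured by

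$$
d\ell=dp\,\mu(ds),\qquad\mu(ds)=\mu(s)\,ds=\pi^{-1}(1+|s|^2)^{-2}\,ds .
$$

The probability measure $\mu$ is Lambert's law $\pi^{-1}(\omega_3)_+d\omega$ in slope coordinates. Thus (2.1) gives

$$
\frac12\int[f]^2\,d\lambda=\int\sum_{\text{free segments on }\ell}[f]^2\;d\ell.\tag{2.2}
$$

The letter $c$ denotes a generic constant.

## 3. The semilinear state equation

The operator $K$ of a design is defined by $\int(Kw)v\,dS=\int w(z)v(x)\,d\lambda$. It is symmetric and positivity preserving, and $K1=1$. For $w\in C(\overline D)$, let $R=(I-(1-\varepsilon)K)^{-1}\varepsilon w$ be the *radiosity*. Then $|R|\le\|w\|_\infty$ and $Gw=(I-K)R$. The *radiation form* is

$$
Q(w,v)=\int_{\Gamma_{\rm r}}(Gw)\,v\,dS,\qquad Q(w)=Q(w,w).
$$

Two functions are *comonotone* if $[w][v]\ge0$ for all pairs in $\overline D$. Part (ii) of the next lemma is a variational form of Oppenheim's network analogy [16].

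**Lemma 3.1.** *Every design has the following properties.*

(i) *$Q$ is symmetric, and $Q(w,v)\ge0$ if $w$ and $v$ are comonotone.*

(ii) *With the convention that $P=w$ where $\varepsilon=1$,*

$$
Q(w)=\min_{P\in L^2(\Gamma_{\rm r})}\ \frac12\int[P]^2d\lambda+\int_{\Gamma_{\rm r}}\frac{\varepsilon}{1-\varepsilon}(P-w)^2\,dS,\tag{3.1}
$$

*and the minimum is attained at $P=R$.*

(iii) *For $v\in C^1(\overline D)$ we have $Q(w,v)=\int_DF_w\cdot\nabla v\,dx$, where*

$$
F_w(x)=\frac1{2\pi}\int_{S^2}[R](x,\omega)\,\omega\,d\omega,\qquad|F_w|\le2\|w\|_\infty .
$$

*Here $[R](x,\omega)$ is the increment of $R$ along the free segment through $x$ in direction $\omega$, and it is zero in the solid.*

*Proof.* We have $G=\varepsilon-\varepsilon\sum_{j\ge0}K((1-\varepsilon)K)^j\varepsilon$ and $G1=0$. The subtracted operator is symmetric and positivity preserving. Hence $Q(w,v)$ is the integral of $\frac12[w][v]$ against a nonnegative measure, which gives (i).

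The Euler equation of (3.1) is $P=\varepsilon w+(1-\varepsilon)KP$. The minimal value is $\langle Gw,R\rangle+\langle Gw,w-R\rangle=Q(w)$. Finally, $Q(w,v)=\frac12\int[R][v]\,d\lambda$. Writing $[v]$ as a line integral and using (2.1) gives (iii). ∎

The choice $P=w$ shows that

$$
0\le Q(w)\le2|D|\operatorname{diam}(D)\,\|\nabla w\|_\infty^2.\tag{3.2}
$$

**Definition 3.2.** A *triple* $(\theta,A,Q)$ consists of $\theta\in L^\infty(\Omega;[0,1])$, a field $A$ of symmetric matrices with eigenvalues between $\kappa_{\rm g}$ and $\kappa_{\rm s}$, and a quadratic form $Q$ on $C^1(\overline D)$ satisfying (3.2). Convergence of triples means weak-$*$ convergence of $\theta$, H-convergence of $A$ and pointwise convergence of $Q$.

We identify a design with its triple $(\chi,\kappa I,Q)$. The closure of the set of all designs is denoted by $\mathcal G$. The closure of the set of designs with a given constant emissivity $\varepsilon$ is denoted by $\mathcal G_\varepsilon$.

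We use the following standard facts on H-convergence, see [1], Chapter 1. It is compact and metrizable, so the same is true of the space of triples. An H-limit is unchanged by perturbations that tend to zero in $L^1$. If $A_n$ H-converges to $A$, $y_n\rightharpoonup y$ in $H^1(\Omega)$, and $\operatorname{div}(A_n\nabla y_n)$ is relatively compact in $H^{-1}(\Omega)$, then $A_n\nabla y_n\rightharpoonup A\nabla y$ in $L^2$.

By Lemma 3.1(iii), every form in $\mathcal G$ extends continuously to $w\in C(\overline D)$ and $v\in H^1(\Omega)$, and convergence in $\mathcal G$ implies convergence for these arguments. Positivity on comonotone pairs persists for $v\in H^1(\Omega)\cap C(\Omega)$.

We need a simple case of the averaging lemma of Golse, Lions, Perthame and Sentis [10].

**Lemma 3.3.** *Let $g_n$ be uniformly bounded and supported in $\overline D\times S^2$, and let the functions $t\mapsto g_n(x+t\omega,\omega)$ have uniformly bounded variation. Then $\int g_n\,d\omega$ is relatively compact in $L^2(\mathbb R^3)$.*

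*Proof.* The mean $g_n^h(x,\omega)=h^{-1}\int_0^hg_n(x+t\omega,\omega)\,dt$ satisfies $\|g_n^h-g_n\|_{L^2}^2\le ch$. For the Fourier transform in $x$, the Cauchy–Schwarz inequality gives $|\int\widehat{g_n^h}\,d\omega|^2\le c(h|\xi|)^{-1}\int|\widehat{g_n}|^2d\omega$. So for fixed $h$, the functions $\int g_n^h\,d\omega$ are bounded in $H^{1/2}$ and have a common compact support. ∎

**Lemma 3.4.**

(i) *For each $w\in C(\overline D)$, the fields $F_w$ of all designs form a relatively compact subset of $L^2(D)^3$.*

(ii) *Let a sequence of designs converge to $(\theta,A,Q)$, and let $g_n^r(x,\omega)$ indicate that $x$ lies on a free segment of direction $\omega$ and length greater than $r>0$. Then $g_n^r\to0$ in $L^1(\{\theta>0\}\times S^2)$, and*

$$
|Q(w,v)|\le2\|w\|_\infty\int_{\{\theta=0\}}|\nabla v|\,dx.\tag{3.3}
$$

*Proof.* By linearity and Lemma 3.1(iii), we may take $w\in C^1$. Split $F_w$ into the contributions of segments of length at most $r$ and greater than $r$. By (2.1) and (3.1), the first has squared $L^2$-norm at most $r\int[R]^2d\lambda\le2rQ(w)\le cr$. A line carries at most $\operatorname{diam}(D)/r$ long segments, so Lemma 3.3 applies to the second. This proves (i).

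Lemma 3.3 also applies to $g_n^r$. Since $\chi_n\int g_n^r\,d\omega=0$, every strong limit point of $\int g_n^r\,d\omega$ vanishes where $\theta>0$. This is the first claim in (ii). Together with the splitting, it shows that $F_w$ tends to zero in $L^1(\{\theta>0\})$, and (3.3) follows. ∎

Put $\Phi(y)=\sigma|y|^3y$. The *state equation* of a triple in $\mathcal G$ is

$$
\int_\Omega A\nabla y\cdot\nabla v\,dx+Q(\Phi(y),v)+\int_{\Gamma_0}\varepsilon_0(\Phi(y)-\Phi(y_0))v\,dS=\int_\Omega uv\,dx\quad\forall v\in H^1(\Omega).\tag{3.4}
$$

For a design, this is the weak form of the system in $({\rm P}_\eta)$.

**Theorem 3.5.** *For every triple in $\mathcal G$ and every $u\in U_{ad}$, equation (3.4) has a unique solution $y\in H^1(\Omega)\cap L^\infty(\Omega)\cap C(\Omega)$. If triples in $\mathcal G$ converge and $u_n\rightharpoonup u$ in $U_{ad}$, then $y_n\to y$ weakly in $H^1(\Omega)$ and uniformly on $\overline D$. The convergence in $H^1(\Omega)$ is strong if the limit $\theta$ takes only the values $0$ and $1$.*

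*Proof.* By Lemma 3.4(i), each functional $Q(w,\cdot)$ is represented by a field bounded by $2\|w\|_\infty$. This field can be taken in a compact subset of $L^2$ that depends only on $w$.

*(i) Existence.* Let $L\ge\|y_0\|_\infty$. Modify $\Phi$ outside $[\vartheta,L]$, continuing it by constants in the $Q$-term and with slope $4\sigma\vartheta^3$ in the boundary term. If the argument of $\Phi$ in the $Q$-term is frozen at $\hat y\in C(\overline D)$, the problem is strongly monotone. Its right-hand side is $u$ plus the divergence of a bounded field. By the De Giorgi–Nash estimate ([9], Th. 8.24), its solution is locally Hölder continuous, uniformly in $\hat y$. Schauder's theorem therefore gives a fixed point $y$.

Test with $(y-k)_+$ for $k\ge\|y_0\|_\infty$. The $Q$-term is nonnegative by comonotonicity, so $\|(y-k)_+\|_{H^1}^2\le c\int u(y-k)_+$. Stampacchia's method gives $y\le L_0$, with $L_0$ independent of $L$, $u$ and the triple. Testing with $\min(y-\vartheta,0)$ gives $y\ge\vartheta$. With $L=L_0$ we obtain a solution of (3.4), with uniform bounds in $H^1(\Omega)$, $L^\infty(\Omega)$ and some $C^\alpha(\overline D)$.

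*(ii) Uniqueness.* For two solutions put $e=y_1-y_2$ and $d=\Phi(y_1)-\Phi(y_2)$. These have the same sign, and $|d|\le C|e|$. Let $v=\min(e_+/\delta,1)$. Then $d-\min(d_+,C\delta)$ and $v$ are comonotone, so $Q(d,v)\ge-2C\delta\|\nabla v\|_{L^1}$. It follows that

$$
\min(\kappa_{\rm g},\kappa_{\rm s})\,\delta\|\nabla v\|_{L^2}^2+\int_{\Gamma_0}\varepsilon_0\,d\,v\,dS\le2C\delta\,|\{0<e<\delta\}|^{1/2}\|\nabla v\|_{L^2}.
$$

Letting $\delta\to0$, we find $\|\nabla v\|_{L^2}\to0$ and $e_+=0$ on $\Gamma_0$. Poincaré's inequality gives $v\to0$, hence $e\le0$. By symmetry, $e=0$.

*(iii) Convergence.* A subsequence of $y_n$ converges to some $y$ weakly in $H^1$ and locally uniformly. The functionals $Q_n(\Phi(y_n),\cdot)$ then converge to $Q(\Phi(y),\cdot)$ strongly in $H^1(\Omega)^*$, by the compactness noted above. Hence $A_n\nabla y_n\rightharpoonup A\nabla y$, and $y$ solves (3.4).

If $\theta$ is an indicator, then $\theta_n\to\theta$ in $L^1$. Since $A_n$ lies between the harmonic and arithmetic means of the conductivities, $A_n\to A$ in $L^1$ as well. Testing with $y_n-y$ now gives strong convergence. ∎

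## 4. The closure theorems

We first recall the result for pure conduction. Let

$$
a^+=\theta\kappa_{\rm s}+(1-\theta)\kappa_{\rm g},\qquad a^-=(\theta/\kappa_{\rm s}+(1-\theta)/\kappa_{\rm g})^{-1}.
$$

If $a^-=a^+$, put $M_\theta=\{a^+I\}$. Otherwise let $M_\theta$ be the set of symmetric matrices with eigenvalues $a_i\in[a^-,a^+]$ such that

$$
\sum_{i=1}^3\frac1{|a_i-k|}\le\frac1{|a^--k|}+\frac2{|a^+-k|}\qquad\text{for }k=\kappa_{\rm g}\text{ and }k=\kappa_{\rm s}.
$$

A pair $(\theta,A)$ is a limit of pairs $(\chi_n,\kappa_nI)$ with measurable indicators $\chi_n$ if and only if $A(x)\in M_{\theta(x)}$ a.e. ([1], Ths. 2.1.2 and 2.2.13).

Our results involve the two conditions

$$
\theta=1\ \text{ a.e. in }\Omega\setminus D,\qquad A(x)\in M_{\theta(x)}\ \text{ a.e. in }\Omega,\tag{C}
$$

$$
\mathcal T\gamma\le\pi^{-1}1_{\{\theta=0\}}\,dx\,d\omega.\tag{E}
$$

**Theorem 4.1.** *Let Assumption 1 hold. A triple $(\theta,A,Q)$ is a limit of black designs if and only if (C) holds and*

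$$
Q(w)=Q_\gamma(w):=\frac12\int(w(z)-w(x))^2\,d\gamma(x,z)
$$

*for a symmetric, possibly infinite, measure $\gamma$ on $\{(x,z)\in\overline D\times\overline D:x\ne z\}$ that satisfies (E). Moreover, $\mathcal G_1\subset\mathcal G_\varepsilon$ for every $\varepsilon\in(0,1]$.*

For example, let $\theta=0$ in $D$ and $d\gamma=c|x-z|^{-3-2\alpha}dx\,dz$ on $D\times D$. Its traffic density is at most $c\int_0^{\operatorname{diam}D}r^{-2\alpha}dr$, and it is infinite for $\alpha\ge1/2$. Thus shields of vanishing volume can produce a small multiple of the fractional Laplacian of order $2\alpha\in(0,2)$ on $D$ exactly when $2\alpha<1$.

Gray walls also couple points that do not see each other. This leads to networks with interior nodes.

**Definition 4.2.** A *network* is a finite symmetric measure $m$ on pairs of nodes in $\overline D\times\{0,\dots,k\}$, for some $k\ge0$, that charges only pairs with distinct positions. Nodes with label $0$ are *terminals*, and the others are *free*. We set

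$$
Q_m(w)=\inf\Big\{\frac12\int[P]^2dm:\ P\text{ bounded and Borel},\ P(x,0)=w(x)\Big\}.
$$

We say that $m$ satisfies (E) if its image on pairs of positions does.

**Theorem 4.3.** *Let Assumption 1 hold. Then $\mathcal G$ is the closure of the set of triples $(\theta,A,Q_m)$ such that (C) holds and $m$ is a network satisfying (E).*

Both theorems are proved in Section 6. For the applications, let $\theta_D$ be the indicator of $\Omega\setminus D$ and $A_D$ the corresponding conductivity.

**Corollary 4.4.** *Let Assumptions 1 and 2 hold. If $({\rm P}_\eta)$ is restricted to black designs, then*

$$
\lim_{\eta\downarrow0}\ \inf({\rm P}_\eta)=\min\big\{J(y,u):\ u\in U_{ad},\ \gamma\text{ symmetric},\ \mathcal T\gamma\le\pi^{-1}1_D\,dx\,d\omega\big\},
$$

*where $y$ solves (3.4) for $(\theta_D,A_D,Q_\gamma)$. If all designs are admitted, the limit equals the corresponding infimum over networks.*

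*Proof.* As $\eta\downarrow0$, nearly optimal designs and controls have a subsequence converging to some $(\theta_D,A_D,Q)$ and, weakly, to some $u$. The states converge strongly by Theorem 3.5, and $J$ is lower semicontinuous along this sequence. Conversely, designs converging to such a triple satisfy $|D\setminus\Omega_{\rm g}|\to0$, and $J$ converges along them for fixed $u$. So the limit is the minimum of $J$ over the triples in $\mathcal G_1$, respectively $\mathcal G$, with $\theta=\theta_D$.

Theorem 4.1 settles the black case. In the general case, $Q=\lim Q_{m_n}$ by Theorem 4.3. Each $m_n$ also satisfies (E) for $\theta_D$, so the triples $(\theta_D,A_D,Q_{m_n})$ lie in $\mathcal G$, and Theorem 3.5 applies once more. ∎

The same argument relaxes problems without a volume constraint, provided that the objective is continuous for the convergences of Theorem 3.5. For instance, the infimum of $\int_\Omega(|y-y_d|^2+\chi)\,dx$ over black designs, with $u$ and $y_d\in L^2(\Omega)$ fixed, is the minimum of $\int_\Omega(|y-y_d|^2+\theta)\,dx$ under (C) and (E).

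**Corollary 4.5.** *Let $w\in C^1(\overline D)$. The supremum of $Q(w)$ over all designs, and also over the designs with any given constant emissivity, equals*

$$
\int\sup\sum_i\big(w(x_{i+1})-w(x_i)\big)^2\,d\ell .
$$

*The inner supremum runs over the finite ordered sequences of points of $\ell\cap D$.*

*Proof.* The upper bound follows from (2.2) and (3.1) with $P=w$. For the lower bound, fix a finite set of heights and choose measurably on each line the best sequence of points with these heights. The resulting segments define a measure $\gamma$ that satisfies (E) for $\theta_D$. Apply Theorem 4.1 and let the set of heights increase to a dense set. ∎

## 5. Auxiliary results

### 5.1. Separating the segments from the solid

Condition (E) only says that almost every segment meets $\{\theta>0\}$ in a set of length zero. We need more, since a single point of solid blocks a ray.

**Lemma 5.1.** *Let $Z\subset\mathbb R^3$ be a bounded Borel set and $\mathcal T\gamma\le\pi^{-1}1_Z\,dx\,d\omega$. Then $\gamma$-almost every closed segment $[x,z]$ contains no density point of $\mathbb R^3\setminus Z$.*

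*Proof.* Almost every segment is non-horizontal and lies in $Z$ up to length zero. Moreover, null sets of lines carry no $\gamma$-mass. For rational $a$, let $T(\ell)$ be the largest $t\ge a$ such that the part of $\ell$ between the heights $a$ and $t$ lies in $Z$ up to length zero.

We claim that for a.e. $\ell$, the set $\{T\ge T(\ell)\}$ has positive upper density at $\ell$ in $\mathbb R^4$. Otherwise there are $r_0>0$ and a set $B$ of positive measure such that, for all $\ell\in B$ and $r<r_0$, this set fills less than $1/64$ of the ball $B_r(\ell)$. Take a ball of radius $r/2$ at least half of which lies in $B$. Choose $\ell$ in this part of $B$ with $T(\ell)$ at most the median of $T$ there. Then $\{T\ge T(\ell)\}$ fills at least $\frac14\cdot\frac1{16}$ of $B_r(\ell)$, a contradiction.

Let $\ell$ be as in the claim, and let $q\in\ell$ have height $t\in(a,T(\ell)]$. For a sequence $r\to0$, Fubini's theorem gives a slope for which the lines of $\{T\ge T(\ell)\}\cap B_r(\ell)$ have cross-section at least $c'r^2$. Between the heights $t-r$ and $t$, they sweep out a part of $Z\cap B_{cr}(q)$ of volume at least $c'r^3$. So $q$ is not a density point of the complement.

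As $a$ varies, this covers all points of almost every segment except its lower endpoint. That point is covered by reflection. ∎

### 5.2. Screens

A *screen* $W$ is a finite union of disjoint closed horizontal rectangles, called *plates*. Its *shadow* for the slope $s$ is the set of $p$ such that the line $(p,s)$ meets $W$. Let $\beta_W(s)\in[0,1]$ be the area of the shadow divided by the area of $W$.

**Lemma 5.2.** *For every measurable $F\subset\mathbb R^2$ and $\delta>0$, there is a screen with $\int|\beta_W-1_F|\,d\mu\le\delta$.*

*Proof.* For an open strip $S\subset\mathbb R^2$, let $3S$ be the concentric strip of threefold width. We first show that for strips $S_1,\dots,S_k$ and $V,\delta>0$, there is a screen such that, for $|s|\le V$,

$$
\beta_W(s)\le\delta\ \text{ if }s\in\textstyle\bigcup S_i,\qquad\beta_W(s)=1\ \text{ if }s\notin\bigcup3S_i.\tag{5.1}
$$

*(i) One strip.* This step adapts the digit construction of Kakeya sets due to Sawyer [19], see also Wolff [20]. After a rotation, a shear and a vertical scaling, we have $S=\{1<s_1<2\}$. Put $c_j=1-j/(2N)$ for $1\le j\le N$. For each $(k_1,\dots,k_N)\in\{0,\dots,N-1\}^N$, take the plate

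$$
\Big(\sum_jk_jN^{-j}+\big[0,\tfrac14N^{-N}\big]\Big)\times[0,V]\times\Big\{\sum_jc_jk_jN^{-j}\Big\}.
$$

The total area is $V/4$. In the first coordinate, the shadow of this plate starts at $\sum_j\alpha_jk_jN^{-j}$, where $\alpha_j=1-s_1c_j$.

If $s_1\le0$ or $s_1\ge3$, then $|\alpha_j|$ is nonincreasing in $j$ and at least $1/2$. Two digit sequences that first differ at place $j$ therefore give starting points at distance at least

$$
|\alpha_j|\Big(N^{-j}-(N-1)\sum_{i=j+1}^NN^{-i}\Big)\ge\tfrac12N^{-N}.
$$

So the plates and their shadows are disjoint, and $\beta_W(s)=1$.

If $1<s_1<2$, choose $j$ with $|c_j-1/s_1|\le1/(2N)$. Then $|\alpha_i|\le(1+i-j)/N$ for $i\ge j$. For fixed $k_1,\dots,k_{j-1}$, the first coordinates of the shadows thus lie in an interval of length $5N^{-j}$. The second coordinates lie in an interval of length $2V$. Hence $\beta_W(s)\le40/N$.

*(ii) Several strips.* Let $W_2$ satisfy (5.1) for $S_2,\dots,S_k$. Choose a square containing all its shadows for $|s|\le V$, and let $b$ be the area of $W_2$ divided by that of the square. Let $W_1$ satisfy (5.1) for $S_1$ with tolerance $b\delta/2$.

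Fill at least half of each plate of $W_1$ with tiny disjoint homothetic copies of the square. Replace the plate by the corresponding copies of $W_2$. For $|s|\le V$, the shadow of each copy lies in that of its square. So the new screen satisfies $\beta_W\le\min(\beta_{W_2},2\beta_{W_1}/b)$, and $\beta_W=1$ wherever $\beta_{W_1}=\beta_{W_2}=1$. This proves (5.1) by induction.

*(iii) General sets.* Choose a closed disc $B=\{|s|\le V\}$ with $\mu(B)\ge1-\delta$. Davies' theorem ([6], Th. 1) states that every plane set of finite Lebesgue measure is contained in a union of full lines that has the same measure. Apply it to $B\setminus F$, and let $O$ be an open set containing these lines with $|O\setminus(B\setminus F)|\le\delta$.

By compactness, each of the lines lies in an open strip $S$ with $3S\cap B\subset O$. Finitely many of these strips cover $B\setminus F$ up to measure $\delta$. The screen from (5.1) then satisfies $\int|\beta_W-1_F|\,d\mu\le4\delta$. ∎

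### 5.3. Mixers

The next lemma provides the nodes of our networks. Property (a) says that the device stops the prescribed lines. Property (b) will show that little radiation leaks through it. Property (c) says that each of its points receives a fair sample of the incoming radiation.

**Lemma 5.3.** *Let $\mathcal F$ be a set of lines of finite measure, $t\in\mathbb R$ and $\delta>0$. Let finitely many bounded measurable functions $f$ of the line be given that vanish outside $\mathcal F$, and put*

$$
\bar f(p)=\int f(p-ts,s)\,\mu(ds).
$$

*Then there are finitely many disjoint closed boxes in the slab $\{t-\delta<x_3<t\}$, each carrying a number $\varphi\in[0,1]$, with the following properties. Let $\mathcal H$ be the set of lines that meet a box. For $\ell\in\mathcal H$, let $\xi(\ell)$ be the highest point of intersection. Let $E(\ell)$ be the sum of the squared increments of the sequence $1,\varphi_1,\dots,\varphi_k,0$, where $\varphi_1,\dots,\varphi_k$ belong to the boxes met by $\ell$, listed from the top. Then*

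(a) $|\mathcal H\triangle\mathcal F|\le\delta$,

(b) $\int_{\mathcal H}E\,d\ell\le\delta$,

(c) $\big|\int_{\mathcal H}f(\ell)\,g(\xi(\ell))\,d\ell\big|\le\|\bar f\|_{L^1}+\delta$ *for each $f$ and all Borel functions $g$ with $|g|\le1$.*

We call this family of boxes a *mixer* with *target* $\mathcal F$.

*Proof.* *(i) A periodic model.* We first work over the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$, with plates instead of boxes and with no bound on the depth. Suppose that $\mathcal F=\mathbb T\times F$, $f=f(s)$ and $\int f\,d\mu=0$.

Fix a large $\tau$ and a small $\delta_1$. Shrink a screen from Lemma 5.2 into $(0,1)^2\times(-1,0)$. Let $\alpha\le1$ be its area and $b(s)\le\alpha$ the area of its shadow in $\mathbb T$. For slopes in a given bounded set, the shadow of a small enough screen does not wrap around the torus. We may therefore assume that

$$
\int|b-\alpha1_F|\,d\mu\le\delta_1\alpha.\tag{5.2}
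$$

Take $n=\lceil\tau/\alpha\rceil$ copies. Lower the $j$-th copy by $T\pi^j$, where $T$ is large, and give it the number $\varphi=1-j/n$.

If $r_1,\dots,r_k$ are rationally independent, the Riemann–Lebesgue lemma shows that the image of $f\mu$ under $s\mapsto(s,Tr_1s,\dots,Tr_ks)\in\mathbb R^2\times\mathbb T^k$ converges weakly, as $T\to\infty$, to the product of $f\mu$ and Haar measure. This holds for every bounded $f$. The set of lines meeting a screen has a null boundary. Hence, in the limit, a line of slope $s$ meets the different copies independently, each with probability $b(s)$. The same holds for the copies above a fixed point of the $j$-th copy and the lines through that point, because the numbers $\pi^j-\pi^i$, $i<j$, are rationally independent.

Let $F'=\{s\in F:b(s)\ge\alpha/2\}$. By (5.2), $\mu(F\setminus F')\le2\delta_1$, and the lines with slope outside $F$ that meet a plate have measure at most $(\tau+1)\delta_1$. For $s\in F'$, the limit probability of missing all copies is at most $e^{-\tau/2}$. This controls (a).

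The sequence defining $E$ is monotone, so $E\le1$. It descends from $1$ to $0$ through $n$ steps of size $1/n$, and the steps $i$ and $i'$ belong to the same increment with probability $(1-b)^{|i-i'|}$. For $s\in F'$, the limit mean of $E$ is therefore at most

$$
n^{-2}\sum_{i,i'}(1-b)^{|i-i'|}\le\frac2{nb}\le\frac4\tau .
$$

This controls (b).

For a point $x$ of the $j$-th copy, let $V_T(x)$ be the set of slopes whose upward ray from $x$ meets no further plate. Let $V(x)$ be the set of slopes whose ray meets no further plate of the same copy. The left side of (c) is at most the integral of $|\int_{V_T(x)}f\,d\mu|$ over all plates. As $T\to\infty$, the inner integral tends to $\int_{V(x)}f\,(1-b)^{j-1}d\mu$. By (5.2), this differs from $(1-\alpha)^{j-1}\int_Ff\,d\mu=0$ by at most

$$
\|f\|_\infty\big(\mu(V(x)\triangle F)+(\tau+1)\delta_1\big).
$$

In each copy, the set $\{x:s\in V(x)\}$ has area $b(s)$. So the integral of $\mu(V(x)\triangle F)$ over one copy is the left side of (5.2). The total area is at most $\tau+1$, so the limit of our bound for (c) is at most $2\|f\|_\infty(\tau+1)^2\delta_1$.

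Choosing $\tau$, then $\delta_1$, and then $T$ makes all three errors as small as we wish.

*(ii) Localization.* We may take $t=0$. Changing $1_{\mathcal F}$ and $f$ slightly in $L^1(d\ell)$ changes (a) and (c) only slightly. We may thus assume that $\mathcal F=\bigcup S\times F_S$, with finitely many disjoint closed squares $S$, and that $f=f_S(s)$ over each $S$. Subtracting from each $f_S$ its mean on $F_S$ changes $f$ by $\|\bar f\|_{L^1}$ in $L^1$. So we may also assume that these means vanish.

Shrink the periodic model for $F_S$ by a factor $\varrho$, and keep the cells lying over $S$. The total area of the plates is bounded independently of $\varrho$. Hence the lines of $\mathcal H\cup\mathcal F$ with $|s|>V$ have measure $O(\mu\{|s|>V\})$. Among the lines with $|s|\le V$, all but a set of measure $O_V(\varrho)$ either see exactly one periodic model or pass outside all squares and plates. On the exceptional lines, $E$ is bounded in terms of the number of squares. Thus (a)–(c) hold with small errors if $V$ is large and then $\varrho$ is small.

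Finally, thicken each plate slightly downwards. This affects only the lines that meet a side face, and these have arbitrarily small measure. ∎

## 6. Proof of Theorems 4.1 and 4.3

Both theorems rest on the following realization result.

**Proposition 6.1.** *Let $(\theta,A)$ satisfy (C), let $m$ be a network satisfying (E), and let $\varepsilon_1\in(0,1]$. Then $(\theta,A,Q_m)$ is a limit of polyhedral designs. If $m$ has no free nodes, the designs can be taken with $\varepsilon\equiv\varepsilon_1$.*

*Proof.* **(i) Reductions.** We may replace the triple by arbitrarily close ones. First contract the configuration towards a point of $D$ by a factor $1-\delta_0$, fill the vacated region with solid, and multiply $m$ by $(1-\delta_0)^3$. The new triple tends to the old one as $\delta_0\to0$, and it satisfies (E) with an extra factor $1-\delta_0$ on the right.

Potentials $P$ may be truncated at $\pm\|w\|_\infty$. So deleting a part of $m$ changes $Q_m(w)$ by at most $2\|w\|_\infty^2$ times the deleted mass. By Lemma 5.1, we may therefore assume that $m$ is carried by a compact set of non-horizontal segments whose union $C\subset D$ contains no density point of $\{\theta>0\}$. Then $C$ is compact and $\theta=0$ a.e. on $C$.

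Choose a polyhedral neighborhood $O\subset D$ of $C$ with $|O\setminus C|$ small, and replace $(\theta,A)$ by $(0,\kappa_{\rm g}I)$ on $O$. By the conduction theorem and the stability under $L^1$-perturbations, there is a polyhedral cavity $\Omega_0$ with $O\subset\Omega_0\subset D$ whose pair $(\chi,\kappa I)$ is as close to $(\theta,A)$ as we wish.

Now fix finitely many $w$ with $\|w\|_{C^1}\le1$, and $\delta\in(0,1)$. It suffices to remove from $\Omega_0$ a polyhedral set of arbitrarily small volume, and to choose $\varepsilon$, such that

$$
|Q(w)-Q_m(w)|\le c\,\delta.\tag{6.1}
$$

Here and below, $c$ depends only on $D$, $\varepsilon_1$ and the reduced network.

**(ii) A finite graph.** Let $m^\uparrow$ be the part of $m$ with $x_3<z_3$, and let $M$ be its mass. Condition (E) says that the restriction of $m^\uparrow$ to $\{x_3<t\le z_3\}$ induces a measure on lines that is at most $(1-\delta_0)\,d\ell$. This holds for a.e. $t$, and by left continuity for all $t$.

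Let $\psi$ be a smooth probability density on $\mathbb R^4$ supported in the ball of radius $h\le\delta$. We take $h$ small compared with $\operatorname{dist}(C,\partial O)$, and such that $\psi*\mu\le(1+\delta_0/2)\mu$.

We construct a finite graph $\mathcal N$ with terminals and free nodes. Node $i$ has position $x_i$ and height $t_i$. Edge $e$ has conductance $c_e$, lies on a line $\ell_e$ within distance $h$ of $C$, and covers a closed interval $I_e$ of heights. The form $Q_{\mathcal N}(w)$ is the minimum of $\sum_ec_e[P]^2$ subject to $P_i=w(x_i)$ at the terminals. We require:

1. $|Q_{\mathcal N}(w)-Q_m(w)|\le\delta$, and the edges meeting terminals have total conductance at most $M$.
2. The nodes have distinct heights, and at each node either all edges go up or all edges go down.
3. For all $t$ and $\ell=(p,s)$,

$$
\sum_{e:\,t\in I_e}c_e\,\psi(\ell-\ell_e)\le\mu(s).\tag{6.2}
$$

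First round all coordinates down to multiples of a small $g$, keeping the labels, and push $m^\uparrow$ forward. The forms of these graphs tend to $Q_m$ as $g\to0$. Indeed, continuous potentials suffice in the definition of $Q_m$, and a potential on the graph becomes admissible for $m$ after a change of size $O(g)$ at the terminals.

The lines move by $O(g)$. A rounded edge covers $t$, with its upper endpoint excluded, exactly when $x_3<t'\le z_3$ for $t'=g\lfloor t/g\rfloor+g$. So with half-open intervals, the sum in (6.2) is at most $(1-\delta_0/2)\mu(s)+O_h(g)$. All lines involved stay in a compact set, on which $\mu$ is bounded below.

Next split each node in two. The first half stays in place and keeps the upward edges. The second is raised by $r=g/(2N)$ and keeps the downward edges. Join the halves of a free node by an edge of conductance $\Lambda$. For large $\Lambda$, independent of $N$, this changes the form by $O(g)$.

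Now take $N$ disjoint copies of the graph, divide their conductances by $N$, and raise the $j$-th copy by $2jr$, for $0\le j<N$. Again the form changes by $O(g)$. Each $t$ belongs to at most one of the sets $g\mathbb Z+[2jr,(2j+1)r]$. The corresponding copy contributes $O_{h,g,\Lambda}(1/N)$ to (6.2). Every other copy contributes at most $N^{-1}((1-\delta_0/2)\mu(s)+O_h(g))$.

Choosing $g$, $\Lambda$ and $N$ in this order gives (6.2) with room to spare. A tiny vertical perturbation of the nodes makes their heights distinct, and we discard isolated nodes. For each $w$, fix a minimizing potential with $|P_i|\le1$. At every free node it satisfies Kirchhoff's law

$$
\sum_{e=ij}c_e(P_i-P_j)=0.\tag{6.3}
$$

**(iii) Assigning lines to edges.** Put $\rho_e(\ell)=c_e\psi(\ell-\ell_e)/\mu(s)$. We choose sets $B_e(\ell)\subset[0,1]$ of measure $\rho_e(\ell)$ that are disjoint whenever the intervals $I_e$ intersect. To do so, treat the edges in the order of their lower endpoints and always take the leftmost available set. The earlier edges that overlap $e$ all cover its lower endpoint, so (6.2) leaves enough room.

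Divide the slope plane into small squares. Let $X(s)$ be constant on each square, with independent values uniformly distributed in $[0,1]$. Define $\mathcal L_e=\{\ell:X(s)\in B_e(\ell)\}$. Then

$$
\mathcal L_e\cap\mathcal L_{e'}=\emptyset\qquad\text{if }e\ne e'\text{ and }I_e\cap I_{e'}\ne\emptyset.\tag{6.4}
$$

For each node $i$, put

$$
\mathcal F_i=\bigcup_{e=ij}\mathcal L_e,\qquad f_i=\sum_{e=ij}(P_i-P_j)1_{\mathcal L_e},
$$

and form $\bar f_i$ at the height $t_i$ as in Lemma 5.3.

Write $x_i=(x_i',t_i)$, and let $e$ be an edge at $i$. Since $\ell_e$ passes through $x_i$, the $\mu$-measure of the lines of $\mathcal L_e$ through the point $(p,t_i)$ has expectation

$$
c_e\int\psi(p-x_i'-t_is,\,s)\,ds .
$$

The integral does not depend on $e$. By (6.3), $\bar f_i(p)$ therefore has expectation zero at each free node. The variances tend to zero uniformly with the size of the squares, and only a bounded set of $p$ matters. Hence we can fix a realization such that, for each of the given $w$,

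$$
\sum_e\big||\mathcal L_e|-c_e\big|+\sum_{i\text{ free}}\|\bar f_i\|_{L^1}\le\delta.\tag{6.5}
$$

**(iv) The design.** Choose $a\le h$ such that the node heights are more than $6a$ apart and

$$
\int_{S^2}\min(3a/|\omega_3|,\operatorname{diam}D)\,d\omega\le\delta.\tag{6.6}
$$

We insert two kinds of mixers. They lie in pairwise disjoint slabs and have a tolerance $\delta'$ that is chosen after all other geometric parameters.

*Node mixers.* At a free node $i$ whose edges go up, place a mixer with target $\mathcal F_i$ and functions $f_i$ immediately below $t_i$. If the edges go down, use the mirror image of Lemma 5.3 immediately above $t_i$. These mixers receive a small emissivity $\varepsilon_2$.

*Shutters.* Take a grid of heights of spacing $a$ that covers the range of $D$ and avoids the node heights. At a grid height $t$, consider all lines that meet $D$, except those belonging to some $\mathcal L_e$ with $t\in I_e$. Divide them into finitely many classes whose directions fill a solid angle of at most $\delta^2$. Give each class its own mixer. All these mixers are placed in a slab around $t$ that is thinner than $a$ and contains no node height.

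Let $\Omega_{\rm g}$ be $\Omega_0$ minus all boxes, and put $\varepsilon=\varepsilon_1$ outside the node mixers. Below, $o(1)$ refers to $\delta'\to0$. The number of mixers does not depend on $\delta'$, so the removed volume is $o(1)$.

Call a line *regular* if it meets exactly those mixers whose targets contain it. By (a), the irregular lines have measure $o(1)$. The free segments on regular lines are of two kinds.

*Edge segments.* A regular line $\ell\in\mathcal L_e$ stays in $O$ over the $3a$-neighborhood of $I_e$, by the choice of $h$. By (6.4), it meets no box over $I_e$. So one free segment covers $I_e$. Denote its ends by $\xi_i(\ell)$ and $\xi_j(\ell)$, where $e=ij$.

If $i$ is free, then $\xi_i(\ell)$ is the point $\xi(\ell)$ of its mixer. If $i$ is a terminal, then $\ell$ is stopped by the next shutter. Indeed, any edge covering that grid height also covers $t_i$, so (6.4) shows that the shutter targets $\ell$. Hence $|\xi_i(\ell)-x_i|\le ch$.

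*Short segments.* Every other free segment on a regular line has height at most $3a$. Otherwise it would cross a whole shutter, which only edge segments do.

**(v) Upper bound.** In (3.1), use the function $P^*=(1-\varphi)w+\varphi P_i$ on the mixer of the free node $i$, and $P^*=w$ elsewhere. We estimate the first term by (2.2).

At a free end of an edge segment, $|P^*-P_i|\le2(1-\varphi(\xi_i))$, which is $o(1)$ in $L^2(d\ell)$ by (b). At a terminal end, $|P^*-P_i|\le ch$, and these ends have total measure at most $2(M+\delta)$. By (6.5), the edge segments contribute at most $Q_{\mathcal N}(w)+c\delta+o(1)$.

Consider next the short segments, together with all segments that have both ends on one mixer. Setting $\varphi=0$ outside the node mixers, we have $[P^*]^2\le c[w]^2+c[\varphi]^2$ on them. The terms $[w]^2$ contribute at most $c\delta$, by (2.1) and (6.6). Each nonzero $[\varphi]$ is either an increment between consecutive boxes or the final increment to $0$. So these terms contribute $o(1)$ by (b).

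The remaining segments lie on irregular lines and either end on $\partial\Omega_0$ or join two different mixers. Their number per line is bounded independently of $\delta'$, so they contribute $o(1)$.

The second term of (3.1) vanishes outside the node mixers. Once $\delta'$ is fixed, we make it at most $\delta$ by choosing $\varepsilon_2$ small. Thus

$$
Q(w)\le Q_{\mathcal N}(w)+c\delta+o(1).\tag{6.7}
$$

**(vi) Lower bound.** Let $R$ be the radiosity, so that $|R|\le1$. In (3.1), keep only the edge segments, and apply $Y^2\ge d^2+2d(Y-d)$ with $Y=R(\xi_i)-R(\xi_j)$ and $d=P_i-P_j$. This gives

$$
Q(w)\ge\sum_{e=ij}|\mathcal L_e|(P_i-P_j)^2+2\sum_i\int_{\text{regular}}f_i(\ell)\big(R(\xi_i(\ell))-P_i\big)\,d\ell-o(1).
$$

By (c) and (6.5), the free nodes contribute at most $c\delta+o(1)$ in absolute value to the second sum.

At the terminals, $R-P_i=R-w+O(h)$. The terminal ends have total measure at most $2(M+\delta)$. Their distribution on $\Gamma_{\rm r}$ is at most $c\delta^2\,dS$, because each shutter mixer receives regular lines only from its own class of directions. By the Cauchy–Schwarz inequality, (3.1) and (3.2),

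$$
\sum_{i\text{ terminal}}\int_{\text{regular}}|f_i|\,|R-w|(\xi_i)\,d\ell\le c\delta\Big(\int_{\{\varepsilon=\varepsilon_1\}}(R-w)^2dS\Big)^{1/2}\le c\delta\Big(\frac{1-\varepsilon_1}{\varepsilon_1}Q(w)\Big)^{1/2}\le c\delta .
$$

Hence $Q(w)\ge Q_{\mathcal N}(w)-c\delta-o(1)$, uniformly in $\varepsilon_2$. Together with (6.7), this proves (6.1). If $m$ has no free nodes, there are no node mixers and $\varepsilon\equiv\varepsilon_1$. ∎

*Proof of Theorem 4.1.* Let (C) and (E) hold. Then $\int|x-z|\,d\gamma\le4|D|$. So the restriction of $\gamma$ to $\{|x-z|>r\}$ is a network without free nodes, and its form tends to $Q_\gamma$ as $r\to0$. Proposition 6.1 gives $(\theta,A,Q_\gamma)\in\mathcal G_\varepsilon$ for every $\varepsilon\in(0,1]$.

Conversely, let black designs converge to $(\theta,A,Q)$. Condition (C) follows from the conduction theorem. We have $Q_n(w)=\frac12\int[w]^2d\lambda_n$. By (2.1), a subsequence of $\lambda_n$ converges vaguely off the diagonal to a symmetric measure $\gamma$. The pairs with $|x-z|\le r$ contribute at most $cr\|\nabla w\|_\infty^2$, uniformly in $n$. Hence $Q=Q_\gamma$.

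Let $0\le\zeta\le1$ be a continuous function of $|x-z|$ that vanishes on $[0,r]$. Then $\mathcal T(\zeta\lambda_n)\le\pi^{-1}g_n^r\,dx\,d\omega$, and the left side converges weakly to $\mathcal T(\zeta\gamma)$. By Lemma 3.4(ii), every weak-$*$ limit point of $g_n^r$ is at most $1_{\{\theta=0\}}$. Letting $\zeta$ increase to $1$ gives (E). ∎

*Proof of Theorem 4.3.* By Proposition 6.1, it remains to show that the form of every design is the form of a network satisfying (E) with $\theta=\chi$. Take $k=1$. Starting from $\lambda$, label the two endpoints independently, giving the endpoint $x$ the label $0$ with probability $\varepsilon(x)$. The resulting network $m$ satisfies (E) by (2.1).

Put $P(x,0)=w(x)$ and $P(x,1)=(KR)(x)$. The mean of $P(z,\cdot)$ over the labels is $R(z)$, and $Gw=\varepsilon(w-KR)$. So every bounded Borel function $V$ of the nodes satisfies

$$
\frac12\int[P][V]\,dm=\int_{\Gamma_{\rm r}}V(x,0)\,\varepsilon\,(w-KR)\,dS=\int_{\Gamma_{\rm r}}V(x,0)\,Gw\,dS .
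$$

Hence $P$ is a minimizer, and $Q_m(w)=Q(w)$. ∎

**Remark 6.2.** The solid in Proposition 6.1 can be taken connected. After the construction, join its finitely many components by thin polyhedral rods of emissivity $\varepsilon_1$. The lines meeting the rods have arbitrarily small measure and carry a bounded number of free segments, so steps (v) and (vi) are unaffected.

Two questions are not settled here. Theorem 4.3, unlike Theorem 4.1, retains a closure operation. For a single emissivity $\varepsilon<1$, we have proved only $\mathcal G_1\subset\mathcal G_\varepsilon\subset\mathcal G$, since our free nodes use walls of vanishing emissivity.
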